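# Equivalence of $\ell_{p,0}$ regularization and its Capped-$\ell_1$ approximation: uniform thresholds, nonconvex constraints and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phan & Le Thi (2019) proved that, on a polytope and for a fixed tuning parameter $\lambda$, the $\ell_{p,0}$-regularized problem and its Capped-$\ell_1$ approximation are equivalent once the approximation parameter $\alpha$ exceeds an unspecified threshold. We show that one threshold serves for all $\lambda>0$, also on unbounded polyhedra. We then remove polyhedrality: on bounded sets defined by Lipschitz inequalities and linear equations, the same conclusion holds for almost every right-hand side, without any constraint qualification. We also determine the size of the threshold. Under inequality constraints, the right-hand sides at which a given $\alpha$ fails have measure $O(J/\alpha)$, where $J$ is the number of groups, and our bound is attained. With $r$ equations, a factor $\sum_{i<r}\binom Ji$ appears, and Gaussian polytopes show that it is necessary up to a polynomial in $J$. An explicit $\lambda$-free threshold is given for optimal scoring.

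*Keywords:* Group variable selection, $\ell_{p,0}$ regularization, Capped-$\ell_1$ approximation, Exact penalty, Smoothed analysis, Optimal scoring

## 1. Introduction

The most direct way to select groups of variables is to pay a fixed price for each group that enters the model. The resulting objective is discontinuous, so algorithms usually work with a continuous substitute. One then needs to know when the substitute has the same solutions, and how steep it must be.

Let $x\in\mathbb R^d$ consist of $J$ disjoint groups $x^1,\dots,x^J$, and let $\|x\|_{p,0}$ count the nonzero ones. We study the problem
$$V(\lambda)=\inf\{F(x,y):=f(x,y)+\lambda\|x\|_{p,0}:(x,y)\in K\},\tag{1}$$
where $K\subset\mathbb R^d\times\mathbb R^m$. Its Capped-$\ell_1$ approximation (Peleg & Meir, 2008) is
$$V_\alpha(\lambda)=\inf\{F_\alpha(x,y):=f(x,y)+\lambda\Phi_\alpha(x):(x,y)\in K\},\tag{2}$$
where $\Phi_\alpha(x)=\sum_{j=1}^J\min\{1,\alpha\|x^j\|_p\}$ and $1\le p\le\infty$. The two problems are called *equivalent* if they have the same optimal value and the same global solutions.

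In many applications the constraints couple the groups, so that deleting a small group destroys feasibility.

*Regression with a guaranteed fit:* A bound on the residual of each task gives a convex set which is generally not polyhedral.

*Classification with error constraints:* A bound on the ramp loss of a class gives a nonconvex, nonsmooth inequality.

*Joint sparse recovery:* Noiseless measurements give linear equations, whose number may be proportional to $J$.

Existing equivalence results are of three kinds. The first kind covers polytopes with a DC (difference of convex functions) loss. It is due to Le Thi et al. (2015) for single variables and to Phan & Le Thi (2019, Proposition 3) for groups. There $\lambda$ is fixed, and the threshold comes from an exact penalty parameter which is not estimated.

The second kind gives a threshold proportional to $L/\lambda$ for an $L$-Lipschitz loss. It applies to boxes and other sets that allow small groups to be deleted (Le Thi et al., 2015; Liu et al., 2018; Bian & Chen, 2020). Bian et al. (2026) recently obtained such a result for unconstrained problems with the penalty $\|Dx\|_0$, where $D$ is surjective.

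The third kind allows more general sets. It either concerns pure cardinality minimization (Li & Zhang, 2017; Liu et al., 2018; Pan & Chen, 2021), or assumes a Lipschitz error bound, as Qian et al. (2021) do for the rank function.

This paper makes three contributions.

Firstly, we prove that the threshold of Phan & Le Thi can be chosen independently of $\lambda$ (Theorem 1). One approximation therefore reproduces the whole regularization path, whereas bounds of the form $L/\lambda$ diverge as $\lambda\to0$.

Secondly, we extend this conclusion to arbitrary Lipschitz inequalities, for almost every right-hand side, and we bound the measure of the right-hand sides at which a given $\alpha$ fails (Theorem 2). The bound is attained. In particular, suppose that $q$ inequalities with Lipschitz constant one have their right-hand sides perturbed by Gaussian noise of variance $\sigma^2$. Then, except with probability $\varepsilon$, the problems are equivalent (or infeasible) for every
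$$\alpha>\frac L\lambda+\frac{\sqrt q\,(J+R/\lambda)}{\sqrt{2\pi}\,\sigma\varepsilon},$$
where $R$ is the oscillation of $f$. This is linear in $J$, although there are $2^J$ supports, and it contains no condition number. To our knowledge, no bound of this kind was available even for polytopes. The theorem also applies when the error bound fails on a whole interval of right-hand sides.

Finally, we show that equations behave differently. With $r$ linear equations, the bound acquires the factor $\sum_{i<r}\binom Ji$ (Theorem 3). For Gaussian polytopes and a suitable convex loss, the threshold is $\binom J{r-1}$ up to polynomial factors (Theorem 4 and Corollary 2). When $r$ is proportional to $J$, the threshold of Phan & Le Thi is thus exponentially large on typical polytopes.

Several ideas are borrowed. The relation between exact penalties and calmness of a value function is classical (Burke, 1991), and so is calmness for almost every right-hand side of inequality constraints (Clarke, 1976). We quantify the latter with the rising sun lemma of Riesz (1932). The random model is that of smoothed analysis (Spielman & Teng, 2004). Beier & Vöcking (2006) showed for binary programs that random constraint data can avoid a union bound over all solutions. Friedlander et al. (2025) studied average-case thresholds for a different question, the exact regularization of linear programs.

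Section 2 treats the regularization path. Sections 3 and 4 deal with inequalities and equations, respectively. Section 5 is devoted to optimal scoring, and Section 6 concludes.

We write $u=(x,y)$ and $\|u\|=\sum_j\|x^j\|_p+\|y\|_2$. Distances and Lipschitz constants refer to this norm. For $S\subset\{1,\dots,J\}$, let $E_S$ be the subspace on which $x^j=0$ for all $j\notin S$. Let $u_S\in E_S$ be obtained from $u$ by setting these groups to zero, and put $T_S(u)=\|u-u_S\|$. Minimizing group by group gives the well-known identity
$$\Phi_\alpha(x)=\min_S\{|S|+\alpha T_S(u)\}.\tag{3}$$
Since $\Phi_\alpha\le J$, a minimizing $S$ satisfies $T_S(u)\le J/\alpha$. Measure always means Lebesgue measure.

## 2. The link between the two problems along the regularization path

In this section $K$ is nonempty, and $f$ is finite and bounded below on $K$. Clearly $V_\alpha\le V$, and $V_\alpha$ is nondecreasing in $\alpha$. We say that $\alpha$ is *exact at $\lambda$* if $V_\alpha(\lambda)=V(\lambda)$, and *uniformly exact* if this holds for all $\lambda>0$. The following standard argument reduces equivalence to exactness.

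**Proposition 1.** *If $\alpha_0$ is exact at $\lambda>0$, then (1) and (2) are equivalent for every $\alpha>\alpha_0$. Moreover, $d\alpha_0$ is exact at $\lambda$ when $p$ is replaced by any other exponent in $[1,\infty]$.*

*Proof.* We have $F_{\alpha_0}\le F_\alpha\le F$, and the three infima coincide. Hence every minimizer of $F$ minimizes $F_\alpha$. If $u$ minimizes $F_\alpha$, then $F_{\alpha_0}(u)=F_\alpha(u)$. No group norm of $u$ can then lie in $(0,1/\alpha_0)$, so $F(u)=F_\alpha(u)$ and $u$ minimizes $F$. The last claim follows from $d\|x^j\|_{p'}\ge\|x^j\|_p$. □

Let $k_0=\min_K\|x\|_{p,0}$ and $v_k=\inf\{f(u):u\in K,\ \|x\|_{p,0}\le k\}$. Then
$$V(\lambda)=\min_{k_0\le k\le J}(v_k+\lambda k).$$
Thus $V$ is concave and piecewise affine (cf. Soussen et al., 2015). It has at most $J$ breakpoints in $(0,\infty)$, and its last slope is $k_0$. Let $\lambda_1$ be the smallest breakpoint, with $\lambda_1=\infty$ if there is none.

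**Proposition 2.** *A parameter $\alpha$ is uniformly exact if and only if it is exact at every breakpoint of $V$ and $\inf_K\Phi_\alpha=k_0$. The last equality holds for $\alpha\ge J/\delta$ if $\delta>0$ satisfies*
$$T_S\ge\delta\ \text{ on }K\quad\text{whenever }K\cap E_S=\emptyset.\tag{4}$$
*Such a $\delta$ exists if $K$ is compact or polyhedral.*

*Proof.* Suppose that $\alpha$ is uniformly exact. For $u\in K$ we have $f(u)+\lambda\Phi_\alpha(x)\ge\inf_Kf+\lambda k_0$. Letting $\lambda\to\infty$ gives $\Phi_\alpha(x)\ge k_0$. The inequality $\inf_K\Phi_\alpha\le k_0$ always holds.

Conversely, $V_\alpha$ is concave on $[0,\infty)$, being an infimum of affine functions. It agrees with $V$ at zero and at the breakpoints. Between two consecutive such points $V$ is affine, so $V_\alpha\ge V$ there. Beyond the last such point $\bar\lambda$,
$$V_\alpha(\lambda)\ge V_\alpha(\bar\lambda)+(\lambda-\bar\lambda)\inf_K\Phi_\alpha=V(\bar\lambda)+(\lambda-\bar\lambda)k_0=V(\lambda).$$

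Now let $\alpha\ge J/\delta$. In (3), either $K\cap E_S\ne\emptyset$ and $|S|\ge k_0$, or $\alpha T_S\ge J$. Hence $\Phi_\alpha\ge k_0$ on $K$.

Finally, if $K$ is compact or polyhedral, its projection onto the groups outside $S$ is closed. This projection omits the origin when $K\cap E_S=\emptyset$, which gives (4). □

**Theorem 1.** *Let $K$ be a nonempty polyhedron, possibly unbounded. Let $f$ be bounded below on $K$, and either Lipschitz on $K$ or finite and convex on $\mathbb R^d\times\mathbb R^m$. Then there is $\alpha_0$ such that (1) and (2) are equivalent for all $\alpha>\alpha_0$, all $p\in[1,\infty]$ and all $\lambda>0$.*

*Proof.* Fix $p$. We first find $\rho>0$ such that
$$f(u)+\rho T_S(u)\ge\inf_{K\cap E_S}f\qquad\text{for }u\in K,\text{ whenever }K\cap E_S\neq\emptyset.\tag{5}$$
By Hoffman (1952), $\operatorname{dist}(u,K\cap E_S)$ is at most a constant times $T_S(u)$ for $u\in K$. This gives (5) when $f$ is Lipschitz.

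A feasible program with a finite convex objective, affine constraints and a finite value has a Kuhn–Tucker vector (Rockafellar, 1970, Theorem 28.2). When $f$ is convex, there are therefore vectors $\mu_j$ with $f(u)+\sum_{j\notin S}\langle\mu_j,x^j\rangle\ge\inf_{K\cap E_S}f$ on $K$. This gives (5) again.

Let $\alpha\ge\max\{\rho/\lambda,J/\delta\}$ and $u\in K$, and consider $f(u)+\lambda|S|+\lambda\alpha T_S(u)$. If $K\cap E_S\ne\emptyset$, this is at least $V(\lambda)$ by (5). Otherwise it is at least $f(u)+\lambda J\ge V(\lambda)$ by (4). By (3), $\alpha$ is exact at $\lambda$.

Proposition 2 now shows that $\max\{\rho/\lambda_1,J/\delta\}$ is uniformly exact, and Proposition 1 completes the proof. □

A finite DC function is Lipschitz on every polytope. Theorem 1 therefore contains Proposition 3 of Phan & Le Thi (2019).

## 3. Equivalence under inequality constraints

### 3.1. Increasing families of feasible sets

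We use the rising sun lemma in the following form, which allows jumps.

**Lemma 1.** *Let $I$ be an interval unbounded above, let $\varphi:I\to\mathbb R$ be bounded and nonincreasing, and let $\rho>0$. For all $t\in I$ outside a set of measure at most $(\sup\varphi-\inf\varphi)/\rho$,*
$$\varphi(t+s)\ge\varphi(t)-\rho s\qquad\forall s\ge0.$$

*Proof.* Put $w(t)=\inf_{s\ge0}\{\varphi(t+s)+\rho s\}$. This function is nonincreasing, takes values in $[\inf\varphi,\sup\varphi]$, and satisfies $w(t)\le w(t+h)+\rho h$ for $h\ge0$. It is therefore Lipschitz. The exceptional set is $E=\{w<\varphi\}$.

Let $t\in E$ be a continuity point of $\varphi$. For small $h>0$ we have $\varphi(t+h)>w(t)$, so the infimum defining $w(t)$ can be restricted to $s\ge h$. Hence $w(t)=w(t+h)+\rho h$. Since $\varphi$ has at most countably many discontinuities, $w'=-\rho$ almost everywhere on $E$. Thus $\rho|E|\le\int_I(-w')\le\sup\varphi-\inf\varphi$. □

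Consider sets $K(t)$, $t\in\mathbb R$, which increase with $t$, and let $I=\{t:K(t)\neq\emptyset\}$. Suppose that $f$ has oscillation at most $R$ on their union. Write $V(t,\lambda)$ for the value of (1) on $K(t)$, and put
$$\Omega(\lambda)=\sup_{t\in I}V(t,\lambda)-\inf_{t\in I}V(t,\lambda)\le R+\lambda J.$$

Proofs based on error bounds delete the small groups and then return to the feasible set. We only require a return to a slightly larger set of the family.

**Proposition 3.** *Let $\alpha,\kappa>0$, $L\ge0$ and $I'\subset I$. Suppose that, whenever $t\in I'$, $u\in K(t)$ and $T_S(u)\le J/\alpha$, there is a point $\hat u$ with*
$$\hat u\in E_S\cap K(t+\kappa T_S(u)),\qquad f(\hat u)\le f(u)+L\kappa T_S(u).\tag{6}$$

*a) If $\lambda\alpha/\kappa>L$, then $\alpha$ is exact at $\lambda$ for all $t\in I'$ outside a set of measure at most $\Omega(\lambda)/(\lambda\alpha/\kappa-L)$.*

*b) If $\lambda_0\alpha/\kappa>L$, then $\alpha$ is exact at every $\lambda\ge\lambda_0$ for all $t\in I'$ outside one set of measure at most $((J+1)R+\lambda_0J)/(\lambda_0\alpha/\kappa-L)$.*

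*Proof.* Let $t\in I'$ and $u\in K(t)$. Choose $S$ attaining the minimum in (3), and put $s=\kappa T_S(u)$. By (6),
$$F_\alpha(u)\ge f(\hat u)+\lambda|S|+(\lambda\alpha/\kappa-L)s\ge V(t+s,\lambda)+(\lambda\alpha/\kappa-L)s.\tag{7}$$

a) Apply Lemma 1 to $V(\cdot,\lambda)$ with $\rho=\lambda\alpha/\kappa-L$. Outside the exceptional set, the right-hand side of (7) is at least $V(t,\lambda)$.

b) We need a single monotone function that controls all values of $\lambda$. Adding a constant to $f$, assume that $0\le f\le R$. Define $v_k(t)$ as in Section 2, with $\inf\emptyset=\infty$, and set
$$w_k(t)=\min\{v_k(t),R+\lambda_0\},\qquad P(t)=\sum_{k=0}^Jw_k(t).$$
Each $w_k$ is nonincreasing, and $0\le P\le(J+1)R+\lambda_0J$ on $I$. Apply Lemma 1 to $P$ with $\rho=\lambda_0\alpha/\kappa-L$, and take $t$ outside the exceptional set.

Given $s\ge0$ and $\lambda\ge\lambda_0$, choose $k$ with $V(t+s,\lambda)=v_k(t+s)+\lambda k$. Let $l\ge k$ be the smallest index with $v_l(t)<\infty$. We claim that
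$$\max\{v_l(t)-v_k(t+s),0\}+\lambda_0(l-k)\le P(t)-P(t+s)\le\rho s.\tag{8}$$
This is clear if $l=k$. If $l>k$, then between $t$ and $t+s$ the function $w_k$ drops by $R+\lambda_0-v_k(t+s)$, and each of $w_{k+1},\dots,w_{l-1}$ drops by at least $\lambda_0$. Since $v_l(t)$ and $v_k(t+s)$ are at most $R$, (8) follows.

Multiplying (8) by $\lambda/\lambda_0\ge1$, we obtain
$$V(t,\lambda)\le v_l(t)+\lambda l\le V(t+s,\lambda)+\frac{\lambda}{\lambda_0}\rho s\le V(t+s,\lambda)+(\lambda\alpha/\kappa-L)s.$$
Together with (7), this proves b). □

### 3.2. The equivalence theorem

We now take $K(t)=\{u\in C:g(u)\le t\}$ and $R=\max_Cf-\min_Cf$.

**Assumption 1.** *The set $C$ is nonempty and compact, and $f,g$ are continuous on $C$. For all $u\in C$ and all $S$,*
$$u_S\in C,\qquad f(u_S)\le f(u)+LT_S(u),\qquad g(u_S)\le g(u)+T_S(u).$$

The set $C$ holds the simple constraints, such as sign conditions, boxes containing the origin, and any constraints on $y$ alone. The two inequalities hold when $f$ and $g$ are Lipschitz in $x$, after $g$ is rescaled. Several constraints are combined by taking their maximum. Every nonempty compact set $K$ occurs as $K(0)$, with $C$ a large ball and $g=\operatorname{dist}(\cdot,K)$.

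**Theorem 2.** *Under Assumption 1, the following statements hold.*

*a) If $\lambda\alpha>L$, the set of $t\in I$ for which $\alpha$ is not exact at $\lambda$ has measure at most*
$$\frac{\Omega(\lambda)}{\lambda\alpha-L}\le\frac{R+\lambda J}{\lambda\alpha-L}.\tag{9}$$

*b) If $\lambda_0\alpha>L$, then $\alpha$ is exact at every $\lambda\ge\lambda_0$ for all $t\in I$ outside one set of measure at most $((J+1)R+\lambda_0J)/(\lambda_0\alpha-L)$.*

*c) For almost every $t\in I$ there is $\alpha_0$ such that (1) and (2) are equivalent on $K(t)$ for all $\alpha>\alpha_0$, all $p\in[1,\infty]$ and all $\lambda>0$.*

*Proof.* The point $\hat u=u_S$ satisfies (6) with $\kappa=1$. This gives a) and b).

Let $i$ be a positive integer. Letting $\alpha\to\infty$ in b), we see that the set of $t$ for which no $\alpha$ is exact at all $\lambda\ge1/i$ is null. Take $t$ outside the union of these null sets. Then every large $\alpha$ is exact at the finitely many breakpoints of $V(t,\cdot)$. Since $K(t)$ is compact, Propositions 2 and 1 give c). □

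The random feasible sets considered below lie in a fixed compact set and have closed graph. The optimal values are therefore lower semicontinuous in the right-hand side, and all events involved are measurable.

**Corollary 1.** *Let each of $g_1,\dots,g_q$ satisfy Assumption 1, and let $K=\{u\in C:g_i(u)\le b_i,\ i=1,\dots,q\}$ with $b\sim\mathcal N(\bar b,\sigma^2I_q)$. If $\lambda\alpha>L$, then*
$$\mathbb P(K\ne\emptyset\text{ and }\alpha\text{ is not exact at }\lambda)\le\frac{\sqrt q}{\sqrt{2\pi}\,\sigma}\cdot\frac{R+\lambda J}{\lambda\alpha-L}.$$

*Proof.* Let $t$ be the average of the $b_i$, and put $c_i=b_i-t$. Then $t$ is independent of $c$, and its density is at most $\sqrt q/(\sqrt{2\pi}\sigma)$. Condition on $c$ and apply Theorem 2a) to $g=\max_i(g_i-c_i)$. □

### 3.3. Sharpness

**Proposition 4.** *For every $J\ge1$, $\lambda>0$, $L\ge0$ and $\alpha>L/\lambda$, there is an instance with $C$ a box and $f,g$ linear in which the exceptional set has measure exactly $\Omega(\lambda)/(\lambda\alpha-L)>0$. For $L=0$ this measure is $J/\alpha$.*

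*Proof.* Choose $c\ge1/\alpha$ with $\gamma:=\lambda-Lc>0$. Take groups of size one and
$$C=[0,c]^J,\qquad f(x)=-L\sum_jx_j,\qquad g(x)=-\sum_jx_j.$$
Then $V(t,\lambda)=\gamma\lceil-t/c\rceil$ on $[-Jc,0]$, and $V(t,\lambda)=0$ for $t\ge0$. Hence $\Omega(\lambda)=J\gamma$.

Let $-t=kc+s$, where $k\in\{0,\dots,J-1\}$ and $0<s<\gamma/(\lambda\alpha-L)$. Note that $s<1/\alpha$. The point with $k$ coordinates equal to $c$, one equal to $s$ and the others zero is feasible. At this point,
$$F_\alpha=k\gamma+(\lambda\alpha-L)s<(k+1)\gamma=V(t,\lambda).$$
These values of $t$ fill $J$ disjoint intervals of total length $J\gamma/(\lambda\alpha-L)$. □

**Remark 1.** The null set in Theorem 2c) cannot be removed. Let $K$ be the disc $(x-1)^2+y^2\le1$, with $f=y$ and $\lambda=1$. Then $V=0$. For every $\alpha$, the point $(x,-\sqrt{2x-x^2})$ has $F_\alpha<0$ when $x>0$ is small.

Nor can a uniformly exact parameter be bounded in terms of upper bounds on $J$, $L$ and $R$. For $K=[0,\epsilon]$ and $f=-Lx$, the point $x=\epsilon$ shows that exactness at $\lambda$ requires $\alpha\ge\min\{L/\lambda,1/\epsilon\}$.

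**Remark 2.** Theorem 2 does not follow from a generic error bound. Let $\mathcal C$ be the middle-thirds Cantor set, and put $\psi(v)=\int_0^v\operatorname{dist}(w,\mathcal C)^{-1/4}dw$ for $v\in[0,2]$. The integral is finite because $3^{3/4}>2$. The inverse $h=\psi^{-1}$ is increasing and 1-Lipschitz. Take
$$C=[0,2]\times[0,\psi(2)]^2,\qquad g(x,y)=h(y_1)+h(y_2)-x.$$
Every $t\in[0,2]$ can be written as $c_1+c_2$ with $c_1,c_2\in\mathcal C$. For $0<s\le1$, the point $u=(2s,\psi(c_1+s),\psi(c_2+s))$ lies in $K(t)$, and $T_\emptyset(u)=2s$. Every point of $K(t)\cap E_\emptyset$ has $y_i\le\psi(c_i)$ for some $i$. Its distance from $u$ is therefore at least $\int_0^sw^{-1/4}dw\ge s^{3/4}$. Thus the Lipschitz error bound fails for *every* $t\in[0,2]$, while Theorem 2 applies to each Lipschitz loss.

## 4. Equivalence in the presence of equations

### 4.1. An upper bound

The optimal value is not monotone in the right-hand side of an equation, so a further argument is needed. Let
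$$K(a,t)=\{u:Au=a,\ g(u)\le t\},\qquad N=\sum_{i=0}^{r-1}\binom Ji,$$
where $A$ is a linear map into $\mathbb R^r$ and $r\ge1$.

**Assumption 2.** *We have $\|Au\|_2\le\|u\|$ for all $u$. On the whole space, $g$ is 1-Lipschitz, and $f$ is $L$-Lipschitz with oscillation at most $R$. There are $0<\tau\le M$ such that $g(u)\le\tau$ implies $\|u\|\le M$.*

The condition on $A$ is only a normalization. A loss which is Lipschitz on the ball $\|u\|\le M$ can be extended with the same Lipschitz constant and oscillation.

The next lemma, proved in Appendix A, shows that the equations can be restored cheaply unless $a$ is close to one of $N$ hyperplanes.

**Lemma 2.** *Suppose that $\|Au\|_2\le\|u\|$ for all $u$. There are unit vectors $w_S\in\mathbb R^r$, indexed by the sets with $|S|<r$, for which $\Delta(a)=\min_{|S|<r}|\langle w_S,a\rangle|$ has the following property. If $Au=a$, $\|u\|\le M$, $\Delta(a)>0$ and $T_Q(u)\le\Delta(a)/2$, then some $\hat u\in E_Q$ satisfies*
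$$A\hat u=a,\qquad\|\hat u-u\|\le\frac{7M}{\Delta(a)}T_Q(u).$$

**Theorem 3.** *Under Assumption 2, the following statements hold.*

*a) Let $a\sim\mathcal N(\bar a,\sigma^2I_r)$, and let $t$ be independent of $a$ and uniform on $[0,\tau]$. Suppose that*
$$\zeta:=\frac{7MN(R+L\tau+\lambda J)}{\lambda\sigma\tau\alpha}\le1.$$
*Then the probability that $K(a,t)\neq\emptyset$ and $\alpha$ is not exact at $\lambda$ is at most $\zeta(1+\ln(1/\zeta))$.*

*b) The conclusion of Theorem 2c) holds for almost every $(a,t)\in\mathbb R^r\times[0,\tau]$ with $K(a,t)\ne\emptyset$.*

*Proof.* Fix $a$ with $\Delta(a)>0$, which excludes only a null set. Put $\kappa=7M/\Delta(a)$. By Lemma 2, the family $K(a,\cdot)$ satisfies (6) for $t\le\tau$ as soon as $J/\alpha\le\Delta(a)/2$. Part b) now follows from Proposition 3b), exactly as in the proof of Theorem 2c).

For a), put
$$\beta=\frac{\kappa(R+L\tau+\lambda J)}{\lambda\tau\alpha}=\frac{\zeta\sigma}{N\Delta(a)}.$$
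If $\beta<1$, then $J/\alpha<\tau/\kappa\le\Delta(a)/2$ and $\lambda\alpha/\kappa-L\ge(R+\lambda J)/(\tau\beta)$. By Proposition 3a), the probability of failure given $a$ is therefore at most $\min\{1,\beta\}$.

Each $\langle w_S,a\rangle$ is Gaussian with variance $\sigma^2$, so $\mathbb P(\Delta(a)\le\epsilon)\le N\epsilon/\sigma$. Hence $\mathbb P(\beta\ge s)\le\zeta/s$, and
$$\mathbb E\min\{1,\beta\}\le\int_0^1\min\{1,\zeta/s\}\,ds=\zeta(1+\ln(1/\zeta)).\qquad\square$$

### 4.2. A matching lower bound

Take groups of size one, $m=0$ and $\lambda=1$. Let $A\in\mathbb R^{r\times J}$ and $a\in\mathbb R^r$ have independent standard Gaussian entries, and consider
$$K_t=\{x:Ax=a,\ \|x\|_1\le J^3+t\},\qquad f(x)=\frac1{4J^3}\sum_{j>r}|x_j|.\tag{10}$$
This is a polytope with a convex loss, so it belongs to the setting of Phan & Le Thi (2019).

**Theorem 4.** *Let $J,r\to\infty$ with $r-1\le J/2$, and put $B=\binom J{r-1}$. With probability tending to one, the following holds for every $t\ge0$. No $\alpha\le B/J$ is exact. Problem (1) has a unique solution, and this point does not solve (2) for any $\alpha\in[J^2,B/J]$.*

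The proof is given in Appendix B.

**Corollary 2.** *In the setting of Theorem 4, let $t$ be uniform on $[0,1]$ and independent of $(A,a)$. With probability tending to one, the infimum $\alpha^*$ of the exact parameters satisfies*
$$J^{-1}\binom J{r-1}\le\alpha^*\le J^6\binom J{r-1}.$$

*Proof.* Theorem 4 gives feasibility and the lower bound. With probability tending to one, all columns of $A$ have norm at most $2\sqrt J$. Condition on such an $A$ and divide the equations by $2\sqrt J$. Replace $f$ by $\min\{f,1\}$, which does not change it on $K_1$.

Theorem 3a) applies with $g=\|x\|_1-J^3$, $\tau=1$, $M=J^3+1$, $\sigma=1/(2\sqrt J)$, $L,R\le1$ and $N\le JB$. For $\alpha=J^6B$ it gives $\zeta=O(J^{-1/2})$. □

**Remark 3.** A small tolerance removes this growth. Let $C$ be the ball $\|x\|_1\le J^3$, and replace $K_0$ by $\{x\in C:\operatorname{dist}(x,K_0)\le t\}$. By (9), $\alpha=J^3$ is exact for all but a fraction $O(1/J)$ of the tolerances $t\in[0,1/J]$. At $t=0$ and $r=\lfloor J/2\rfloor$, Theorem 4 requires $\alpha\ge2^{J-O(\log J)}$.

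## 5. Application to optimal scoring

Let $X\in\mathbb R^{n\times d}$ be a data matrix whose columns have squared norm $n$, and let $Y$ be the indicator matrix of the classes, all assumed nonempty. With $\nu$ discriminant vectors, the loss is
$$f(W,\Theta)=\frac1{2n}\|Y\Theta-XW\|_F^2,\qquad W\in\mathbb R^{d\times\nu},\quad\Theta\in\mathcal T.$$
Here $\mathcal T$ is a nonempty closed subset of $\{\Theta:\Theta^TY^TY\Theta=nI_\nu\}$, and the groups are the rows of $W$. Phan & Le Thi take $\mathcal T=\{\Theta_0\}$. In their experiments $\alpha$ is held fixed while $\lambda$ is tuned, so uniform exactness is the relevant property.

**Proposition 5.** *Let $1\le p\le2$.*

*a) Every positive $\alpha\ge\sqrt{2/\lambda_1}$ is uniformly exact.*

*b) Let $\mathcal T=\{\Theta_0\}$ and $X^TX\succeq n\mu I$ with $\mu>0$. Suppose that the least squares solution $\hat W$ is nonzero, and let $\omega$ be the smallest Euclidean norm of its nonzero rows. Then $2/(\omega\sqrt\mu)$ is uniformly exact. If $p=2$ and $X^TX=nI$, no $\alpha<2/\omega$ is uniformly exact.*

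*Proof.* Since $\|\cdot\|_p\ge\|\cdot\|_2$, it suffices to treat $p=2$.

a) We first show that $\alpha$ is exact at $\lambda$ when $\lambda\alpha^2\ge2$. This step is the group form of a known fact (Soubies et al., 2017). As a function of one row $w$, the loss is $\frac12\|w-z\|_2^2$ plus a constant, for some $z$. Suppose that $0<\|w\|_2<1/\alpha$.

If $\|z\|_2\le\lambda\alpha$, then $\frac12\|w-z\|_2^2+\lambda\alpha\|w\|_2\ge\frac12\|z\|_2^2$, and we replace $w$ by zero. Otherwise,
$$\tfrac12\|w-z\|_2^2+\lambda\alpha\|w\|_2\ge\lambda\alpha\|z\|_2-\tfrac12(\lambda\alpha)^2\ge\lambda,$$
and we replace $w$ by $z$, whose norm exceeds $1/\alpha$. Neither replacement increases $F_\alpha$. After at most $d$ replacements we reach a point where $F_\alpha=F$, so $\alpha$ is exact at $\lambda$. Since $W=0$ is feasible, $\inf\Phi_\alpha=k_0=0$, and Proposition 2 gives a).

b) Let $\hat W$ have $\hat k$ nonzero rows. If $W$ has $k<\hat k$ nonzero rows, then
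$$f(W,\Theta_0)-f(\hat W,\Theta_0)\ge\tfrac\mu2\|W-\hat W\|_F^2\ge\tfrac\mu2\omega^2(\hat k-k).$$
Hence $\hat W$ solves (1) for $\lambda\le\mu\omega^2/2$. Thus $\lambda_1\ge\mu\omega^2/2$, and a) applies.

If $X^TX=nI$, both problems separate by rows. Take $\lambda=\omega^2/2$ and a row $z$ of $\hat W$ of norm $\omega$. For this row, $w=0$ is optimal in (1). If $\alpha<2/\omega$, the right derivative of $F_\alpha$ along $w=sz$ at $s=0$ is $\omega(\lambda\alpha-\omega)<0$. Therefore $V_\alpha(\lambda)<V(\lambda)$. □

Theorem 2 also allows constraints that couple the rows, such as a bound on the covariance between $XW$ and nuisance variables. Restrict $W$ to a box containing zero, and impose $g(W)\le t$, where $g\ge0$ is 1-Lipschitz and $g(0)=0$. Since $f(0,\Theta)=\nu/2$, we have $\Omega(\lambda)\le\nu/2$. The exceptional set in (9) then has measure at most $\nu/(2(\lambda\alpha-L))$, which depends on the number of features only through $L$.

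## 6. Conclusion

The equivalence between $\ell_{p,0}$ regularization and its Capped-$\ell_1$ approximation holds with one threshold along the whole regularization path. It extends from polytopes to bounded sets defined by Lipschitz inequalities and linear equations, for almost every right-hand side. For a given $\lambda$, the threshold is typically at most linear in the number of groups under inequalities, and it can be exponential under equations.

The bound for inequalities is attained, while the bounds for equations agree up to polynomial factors. All the results concern global solutions. They do not assert that a local method such as the DC algorithm finds one.

## Appendix A. Proof of Lemma 2

For every $S\subset\{1,\dots,J\}$, define
$$\theta_S=\min_{\|w\|_2=1}\ \max\{\langle w,Av\rangle:v\in E_S,\ \|v\|\le1\},$$
and let $w_S$ attain the minimum. We use three properties.

(i) $|\langle w_S,Av\rangle|\le\theta_S\|v\|$ for $v\in E_S$.

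(ii) $\theta_S\le\theta_Q$ if $S\subset Q$.

(iii) The image under $A$ of the unit ball of $E_Q$ contains the Euclidean ball of radius $\theta_Q$ about the origin. Indeed, this image is compact and convex, and its support function is at least $\theta_Q$ on unit vectors.

Write $u_Q=(0,y)+\sum_{j\in Q}e_j$, where $e_j$ contains the group $x^j$ and is zero elsewhere. Let $\Pi$ be the orthogonal projection onto $w_Q^\perp$, and consider the linear program
$$\min\Big\{\sum_{j\in Q}\gamma_j\|e_j\|:\ \gamma\ge0,\ \sum_{j\in Q}\gamma_j\Pi Ae_j=\sum_{j\in Q}\Pi Ae_j\Big\}.$$
The vector of ones is feasible, and the equations have rank at most $r-1$. There is therefore an optimal basic solution $\gamma$, whose support $S\subset Q$ satisfies $|S|<r$.

Put $z=(0,y)+\sum_j\gamma_je_j\in E_S$. Then $\|z\|\le\|u_Q\|\le M$, and $A(u_Q-z)$ is a multiple of $w_Q$. By (i), $\|A(u_Q-z)\|_2\le2M\theta_Q$. Using (i) and (ii), we get
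$$\Delta(a)\le|\langle w_S,Az\rangle|+\|A(u_Q-z)\|_2+\|A(u-u_Q)\|_2\le3M\theta_Q+\Delta(a)/2.$$
Thus $\theta_Q\ge\Delta(a)/(6M)$.

By (iii), there is $v\in E_Q$ with $Av=A(u-u_Q)$ and $\|v\|\le6MT_Q(u)/\Delta(a)$. The point $\hat u=u_Q+v$ satisfies $A\hat u=a$ and $\|\hat u-u\|\le(1+6M/\Delta(a))T_Q(u)$. Since $\Delta(a)\le\|a\|_2\le M$, the lemma follows. □

## Appendix B. Proof of Theorem 4

Put $k=r-1$. We may assume that $k\ge4$, so that $B\ge\binom J4$. We write $A_j$ for a column of $A$ and $A_S$ for a submatrix of columns.

*Step 1: the solution of (1).* Almost surely, every $r$ columns of $A$ are independent, and $a$ lies in the span of no $k$ columns. Hence $F\ge r$ on $\{Ax=a\}$, with equality only at the solution $x^\circ$ supported on $\{1,\dots,r\}$.

Each nonzero entry of $x^\circ$ is a ratio of two independent standard Gaussians, as one sees by projecting onto the normal to the other $k$ columns. With probability $1-O(1/J)$, all these entries therefore have absolute value in $[J^{-2},J^2]$. On this event $x^\circ\in K_0$, and $x^\circ$ is the unique solution of (1) for all $t\ge0$. Moreover, $F_\alpha(x^\circ)=r$ for $\alpha\ge J^2$.

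It remains to find $x\in K_0$ with $F_\alpha(x)<r$ for all $\alpha\le B/J$.

*Step 2: a second moment estimate.* For $|S|=k$, let $n_S$ be a unit normal to the span of $A_S$. Put
$$\epsilon=\frac{\sqrt J}{2B},\qquad\pi_0=\epsilon\sqrt{2/\pi},\qquad H_S=\{|\langle n_S,a\rangle|\le\epsilon\}.$$
Then $\pi_0\to0$, $B\pi_0\to\infty$, and $(1-o(1))\pi_0\le\mathbb P(H_S)\le\pi_0$. Let $Z$ be the number of events $H_S$ that occur.

Suppose that $|S\setminus S'|=\ell\ge1$, and let $\phi$ be the angle between $n_S$ and $n_{S'}$. Given $A$, the pair $(\langle n_S,a\rangle,\langle n_{S'},a\rangle)$ has density at most $1/(2\pi\sin\phi)$. Hence
$$\mathbb P(H_S\cap H_{S'})\le\mathbb E\min\{\pi_0,\pi_0^2/\sin\phi\}.$$
Given the common columns, the two normals are, up to sign, independent and uniform on the unit sphere of a space of dimension $\ell+1$. We may thus take $\phi$ to have density proportional to $\sin^{\ell-1}\phi$ on $[0,\pi]$.

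Let $c_i=\int_0^\pi\sin^i\phi\,d\phi$. For $\ell\ge2$,
$$\mathbb E\frac1{\sin\phi}=\frac{c_{\ell-2}}{c_{\ell-1}}\le\frac{c_{\ell-2}}{c_\ell}=\frac\ell{\ell-1}\le1+\frac3{\ell+1}.$$
For $\ell=1$, the inequality $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$ gives, for large $J$,
$$\mathbb P(H_S\cap H_{S'})\le\int_0^1\min\{\pi_0,\pi_0^2/s\}\,ds=\pi_0^2(1+\ln(1/\pi_0))\le\pi_0^2(1+J).$$

For each $S$ there are $\binom k\ell\binom{J-k}\ell$ sets $S'$ with $|S\setminus S'|=\ell$. Vandermonde's identity yields
$$\sum_{\ell\ge0}\frac1{\ell+1}\binom k\ell\binom{J-k}\ell=\frac1{k+1}\binom{J+1}k\le\frac{2B}r.$$
Summing over all pairs, we obtain
$$\mathbb EZ^2\le B\pi_0+(B\pi_0)^2\Big(1+\frac6r+\frac{J^3}B\Big)=(1+o(1))(B\pi_0)^2.\tag{B.1}$$

*Step 3: control of the coefficients.* Let $j=j(S)$ be the smallest index outside $S$, and let $A_S^+$ be the pseudoinverse of $A_S$. Call $S$ *good* if $H_S$ occurs and
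$$|\langle n_S,A_j\rangle|\ge J^{-1/2},\qquad\|A_S^+a\|_1\le J^2,\qquad\|A_S^+A_j\|_1\le J^2.\tag{B.2}$$

The norm of a row of $A_S^+$ is the reciprocal of the distance from the corresponding column to the span of the other $k-1$ columns. This distance has the $\chi$ distribution with two degrees of freedom, and its reciprocal has mean $\sqrt{\pi/2}$. Therefore $\mathbb E\|A_S^+a\|_1=\mathbb E\|A_S^+A_j\|_1=k$. By Markov's inequality, (B.2) fails with probability at most $J^{-1/2}+2k/J^2=o(1)$.

Given $A$, the variable $\langle n_S,a\rangle$ is standard Gaussian and independent of $A_S^+a$. Thus $H_S$ is independent of (B.2). The number $Z'\le Z$ of good sets consequently has mean $(1-o(1))B\pi_0$. By the Cauchy–Schwarz inequality and (B.1),
$$\mathbb P(Z'>0)\ge\frac{(\mathbb EZ')^2}{\mathbb EZ^2}\to1.$$

*Step 4: a better point for (2).* Let $S$ be good and $j=j(S)$. Put $x_j=\langle n_S,a\rangle/\langle n_S,A_j\rangle$. Let the entries of $x$ on $S$ be $A_S^+(a-x_jA_j)$, and let all other entries vanish.

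The vector $a-x_jA_j$ is orthogonal to $n_S$, so $Ax=a$. Moreover, $|x_j|\le J/(2B)\le1$ and $\|x\|_1\le2J^2+1\le J^3$. Hence $x\in K_0$, and for every $\alpha\le B/J$,
$$F_\alpha(x)\le\tfrac14+k+\tfrac12<r.\qquad\square$$
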